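\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{A Short Proof of Efficient Learning for Fermionic Magic States under Free-Fermion Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heo, Shin, and Oh proved that products of fermionic magic blocks can be learned efficiently after an unknown number-conserving free-fermion evolution. We give a short, self-contained proof of their theorem. The algorithm diagonalizes one random one-particle matrix built from the first two reduced density matrices (RDMs), groups its eigenvectors by their cumulants, and fits a state to each group. The key observation is that eigenvectors from different blocks are hard to separate only when mixing them barely changes the state. For $m$ modes and at most $r$ particles per block, infidelity $\eps$ is reached with probability $1-\delta$ using $m^{O(r)}\eps^{-2}\log(m/\delta)$ single-copy measurements and arithmetic operations, and only RDMs of order at most $r$. The argument needs no spectral gap and no recursion over block sizes. It also allows the Fock states within a block to share occupied modes, a case that Heo, Shin, and Oh left open.
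\end{abstract}

\maketitle

\section{Introduction}

Tomography of a generic many-body state takes exponentially many copies~\cite{haah}, so efficient learning has to rely on a promise about how the state was prepared~\cite{survey}. For fermions, the basic promise is Gaussianity, under which two-point correlations determine the state and can be used to learn it~\cite{aaronson,bittel}. Learning remains efficient when the preparation includes logarithmically many non-Gaussian gates~\cite{mele}.

Products of many small non-Gaussian blocks lie outside this regime. They are the inputs of fermion sampling~\cite{oszmaniec}, and they serve as trial states for correlated electrons~\cite{cluster}. Heo, Shin, and Oh~\cite{hso} showed that such a product can be learned after an unknown passive Gaussian unitary, provided that each block has a bounded, definite particle number and is a superposition of Fock states on disjoint sets of modes. Their proof extracts the blocks from the spectra of particle reduced density matrices (RDMs). It treats blocks with and without a dominant Fock state separately, removes products of smaller blocks by a recursion over the RDM order, and splits the remaining subspaces into individual factors. Errors are propagated through each of these stages, and the recovered modes are orthogonalized at the end.

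Several related problems have also been solved. Amidi, Asadian, and Moosavian~\cite{amidi} allow Gaussian evolution that does not conserve particle number. They obtain copy-optimal learners for a fixed paired input, and for unknown inputs when reference preparations are available. According to a note in that paper, its earlier versions treat the blocks of Ref.~\cite{hso} using target copies alone, with $\widetilde O_r(m^7/\eps)$ copies. That bound is better than the one we prove, and it too assumes disjoint Fock states. Fourth moments have been used to learn bosonic Fock states after Gaussian evolution~\cite{iosue}, and simultaneous block diagonalization has been used to find product structure hidden by a Clifford unitary~\cite{aguilar}.

Here, we give a short proof of the theorem of Ref.~\cite{hso}. We first find a mode basis for the whole system, and only afterwards look for blocks. The basis is an eigenbasis of the $1$-RDM plus a random contraction of the two-particle cumulant. Its individual vectors can be unstable, but a one-dimensional integral shows that the target is nevertheless close to a block product in this basis. The blocks are then found as connected components of a graph, so they are orthogonal by construction and all block sizes are handled together. The argument never uses the internal structure of a block. It therefore also covers blocks whose Fock states share modes, which answers a question in the Discussion of Ref.~\cite{hso}.

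The individual tools are known. Reconstruction from RDMs of order at most $r$, with randomness used to lift degeneracies, is the strategy of Ref.~\cite{hso}. Contracted fourth cumulants are standard in independent component and subspace analysis~\cite{cardoso,theis}, and the additivity and trace relation of fermionic cumulants are familiar in quantum chemistry~\cite{kutzelnigg}. Diagonalizing a random linear combination and grouping its eigenvectors is a known method of block diagonalization~\cite{murota}, and He and Kressner gave a gap-free analysis of randomized joint diagonalization~\cite{he}. Our integral is the spectral averaging behind Wegner's estimate~\cite{wegner,simon}. We also use the logarithm of an almost commuting unitary~\cite{osborne} and a parent Hamiltonian as a fidelity witness~\cite{cramer}. The new observation is that one matrix, $\gamma(1-\gamma)$ with $\gamma$ the $1$-RDM, controls both the rate at which eigenvalues of different blocks separate and the cost of confusing their eigenvectors.

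Sec.~\ref{sec:setup} states the results, Sec.~\ref{sec:overview} explains the idea, and Sec.~\ref{sec:learning} gives the algorithm and derives its guarantee from three propositions. These are proved in Apps.~\ref{app:cumulants}--\ref{app:fit}, and App.~\ref{app:estimation} counts the copies. No result of Ref.~\cite{hso} is used in the proof.

\section{Problem setup and main results}\label{sec:setup}

\subsection{Fermionic Fock space and state family}

Fix integers $2\le r\le m$. The Fock space of $m$ modes is $\bigoplus_k\wedge^k\mathbb C^m$, with creation operators $c_i^\dagger$. For $I=\{i_1<\dots<i_k\}\subseteq[m]$, write $c_I^\dagger=c_{i_1}^\dagger\cdots c_{i_k}^\dagger$ and $\ket I=c_I^\dagger\ket{\mathrm{vac}}$. For $x=\sum_Ix_I\ket I$, write $c^\dagger[x]=\sum_Ix_Ic_I^\dagger$, so that $c^\dagger[x]y=x\wedge y$. The adjoints are $c_I$ and $c[x]$. A Hermitian $m\times m$ matrix $K$ defines the one-body operator $\hat K=\sum_{ij}K_{ij}c_i^\dagger c_j$. The passive Gaussian unitary $e^{\ii\hat K}$ applies $e^{\ii K}$ to every particle.

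A \emph{block product} over an orthogonal decomposition $\mathbb C^m=B_1\oplus\dots\oplus B_n$ into nonzero subspaces is a state
\begin{align}
\Psi=\omega_1\wedge\dots\wedge\omega_n,\qquad \omega_b\in\wedge^{p_b}B_b,\qquad\|\omega_b\|=1,\qquad 0\le p_b\le r.
\label{eq:family}
\end{align}
Inner products of such products over the same decomposition factor over the blocks. The unitary $e^{\ii\hat K}$ maps $\Psi$ to a block product over the spaces $e^{\ii K}B_b$.

The targets of Ref.~\cite{hso}, which we call \emph{disjoint-branch states}, are obtained by applying a passive Gaussian unitary to
\begin{align}
c_{I_0}^\dagger\prod_b\Bigl(\sum_{l=1}^{s_b}\omega_{b,l}\,c_{I_{b,l}}^\dagger\Bigr)\ket{\mathrm{vac}}.
\end{align}
Here $I_0$ and all the sets $I_{b,l}$ are mutually disjoint, $2\le|I_{b,l}|=p_b\le r$, $s_b\ge2$, and the nonzero coefficients satisfy $\sum_l|\omega_{b,l}|^2=1$. These states have the form~\eqref{eq:family}, with each always-occupied or empty mode counted as a one-dimensional block.

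For an orthonormal basis $V=(v_1,\dots,v_m)$ and a partition $\cP$ of $[m]$, let $\cF(V,\cP)$ be the set of block products over the spaces $\operatorname{span}\{v_i:i\in C\}$, $C\in\cP$. A member is specified by $V$, $\cP$, and at most $m^{r+1}$ amplitudes. It is prepared by placing its blocks on disjoint sets of input modes and applying the passive Gaussian unitary with one-particle matrix $V$. Working \emph{in the basis $V$} means that $c_i^\dagger$ stands for $c^\dagger[v_i]$.

\subsection{Learning problem and main results}

\begin{problem}\label{prob}
Let $\eps,\delta\in(0,1)$. From independent copies of an unknown state $\Psi$, produce a classical description of a unit vector $\widetilde\Psi$ for which $|\langle\widetilde\Psi,\Psi\rangle|^2\ge1-\eps$ holds with probability at least $1-\delta$.
\end{problem}

The learner knows $m$ and $r$, and nothing else about the blocks or the unitary. The main result of Ref.~\cite{hso} is the following.

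\begin{theorem}[Heo, Shin, and Oh]\label{thm:hso}
For disjoint-branch states, Problem~\ref{prob} can be solved by single-copy measurements with sample and classical time complexity $O(m^{O(r)}\eps^{-2}\log(mr/\delta))$.
\end{theorem}

This is their heterogeneous theorem. Their homogeneous theorem, in which every block has $p$ particles, is contained in the case $r=p$. We prove both through the following statement.

\begin{theorem}[Arbitrary blocks]\label{thm:main}
For all block products~\eqref{eq:family}, Problem~\ref{prob} can be solved by nonadaptive single-copy measurements with sample and classical time complexity
\begin{align}
m^{O(r)}\eps^{-2}\log(m/\delta).
\end{align}
The measurements are used only to estimate the RDMs of orders $1,\dots,r$. The output is an explicit block-product input together with a passive Gaussian unitary.
\end{theorem}

As in Ref.~\cite{hso}, time is counted in arithmetic operations, Gaussian random numbers are available, and diagonalizing a Hermitian matrix has polynomial cost.

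Writing $\ev{\cdot}$ for expectations in $\Psi$, the $k$-RDM is the operator on $\wedge^k\mathbb C^m$ with entries $\Gamma^{(k)}_{I,J}=\ev{c_J^\dagger c_I}$. We set
\begin{align}
\gamma=\Gamma^{(1)},\qquad S=\gamma(1-\gamma).
\end{align}
Since $\|c[u]\Psi\|^2=\langle u,\gamma u\rangle$ and $\|c^\dagger[u]\Psi\|^2=\langle u,(1-\gamma)u\rangle$ for $u\in\mathbb C^m$, we have $0\le\gamma\le1$ and $S\ge0$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. We write $\alpha\lesssim\beta$ for $\alpha\le m^{O(1)}\beta$ and $\alpha\lesssim_r\beta$ for $\alpha\le m^{O(r)}\beta$, with absolute constants in the exponents. Because $2\le r\le m$, the first notation absorbs numerical constants and the second absorbs $r^{O(r)}$.

\section{Algorithm overview}\label{sec:overview}

\subsection{Cumulants and a random one-particle matrix}

A \emph{word} $a=a_1\cdots a_k$ is a sequence of operators $c_i$ and $c_i^\dagger$. For $T\subseteq[k]$, let $a_T$ be the corresponding subword. In a state of definite particle number, odd words have expectation zero. The cumulants of nonempty even words are defined by either of the formulas
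\begin{align}
\ev a&=\sum_\pi\sgn(\pi)\prod_{T\in\pi}\kappa(a_T),\label{eq:moment}\\
\kappa(a)&=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,\sgn(\pi)\prod_{T\in\pi}\ev{a_T},\label{eq:cumulant}
\end{align}
which are equivalent by M\"obius inversion on the lattice of set partitions. Here $\pi$ runs over partitions of $[k]$ into parts of even size, and $\sgn(\pi)$ is the sign of the permutation that lists the parts one after another, each in increasing order.

For a Hermitian $m\times m$ matrix $g$, define the Hermitian matrices
\begin{align}
L(g)_{ij}=\sum_{k,l}g_{kl}\,\kappa(c_j^\dagger c_k^\dagger c_lc_i),\qquad A=\gamma+L(g).
\label{eq:A}
\end{align}
They depend on the state only through its $1$- and $2$-RDMs. We draw $g$ from the standard Gaussian distribution on Hermitian matrices, whose density is proportional to $e^{-\Tr g^2/2}$.

Cumulants that involve two different blocks vanish, so $A$ preserves each $B_b$. In addition, the projector $P_b$ onto $B_b$ satisfies $L(P_b)=-SP_b$, because block $b$ has a definite particle number. Both facts are proved in App.~\ref{app:cumulants}. Replacing $g$ by $g-\xi P_b$ therefore adds $\xi S$ to block $b$ of $A$ and leaves the other blocks unchanged.

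\subsection{A guiding two-particle example}

Suppose that block $b$ is $\sqrt{w_b}\ket{12}+\sqrt{1-w_b}\ket{34}$ in four hidden modes of its own, with $0<w_b<1$. Then $S=w_b(1-w_b)$ on $B_b$, so the component of $g$ along $P_b$ shifts the four eigenvalues of that block by an independent random amount. Almost surely, different blocks share no eigenvalue, and every eigenvector of $A$ lies in one block. This holds even when all $w_b=1/2$ and $\gamma$ is a multiple of the identity. The eigenvectors can then be sorted into blocks by checking which of them occur together in a nonzero cumulant.

As $w_b\to1$, the shift disappears, and estimation errors can mix eigenvectors from different blocks. In that limit, however, the modes being mixed are all nearly full or all nearly empty, and rotating such modes among themselves has little effect on the state. App.~\ref{app:basis} shows that these two effects balance for every block product.

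\section{Learning block products}\label{sec:learning}

\subsection{Reconstruction from estimated RDMs}

The algorithm has one accuracy parameter $\nu\in(0,1]$, chosen in Sec.~\ref{sec:fidelity}. We state the guarantee of each step where the step is introduced.

\medskip\noindent\textbf{Step 0: Estimate the RDMs.}
Obtain Hermitian estimates satisfying
\begin{align}
\|\widetilde\Gamma^{(k)}-\Gamma^{(k)}\|\le\nu,\qquad1\le k\le r,
\label{eq:accuracy}
\end{align}
and put $\widetilde\Gamma^{(0)}=1$. By App.~\ref{app:estimation}, this succeeds with probability at least $1-\delta/2$ using $m^{O(r)}\nu^{-2}\log(m/\delta)$ copies and operations. We condition on Eq.~\eqref{eq:accuracy} from now on.

Call a word \emph{normal} if it consists of at most $r$ creation operators followed by at most $r$ annihilation operators. Its subwords are again normal. In any orthonormal basis, its expectation is either identically zero or an RDM entry up to sign, so we know it to within $\nu$. Substituting these estimates into Eq.~\eqref{eq:cumulant} defines $\widetilde\kappa$ on even normal words.

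\medskip\noindent\textbf{Step 1: Find a mode basis.}
Draw $g$, form $\widetilde A$ from Eq.~\eqref{eq:A} with $\widetilde\Gamma^{(1)}$ and $\widetilde\kappa$ in place of $\gamma$ and $\kappa$, and let $V$ be any orthonormal eigenbasis of this Hermitian matrix.

\begin{proposition}[Mode basis]\label{prop:basis}
There is an absolute constant $c>0$ such that, with probability at least $1/2$ over $g$, some partition $\cP$ and some $\Phi\in\cF(V,\cP)$ satisfy $\|\Phi-\Psi\|\le\eta:=m^c\sqrt\nu$.
\end{proposition}

\noindent\textbf{Step 2: Group the modes.}
Work in the basis $V$. Join two modes if both occur in an even normal word $a$ with $|\widetilde\kappa(a)|>\tau:=(2r)^{5r}\eta$. Let $\cC$ be the partition of $[m]$ into connected components.

\begin{proposition}[Partition]\label{prop:partition}
If $\eta\le1/3$ and the conclusion of Prop.~\ref{prop:basis} holds, then some $\Xi\in\cF(V,\cC)$ satisfies $\|\Xi-\Psi\|\lesssim_r\eta$.
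\end{proposition}

\noindent\textbf{Step 3: Fit a state to each group.}
For $\Xi=\bigwedge_Cx_C\in\cF(V,\cC)$, where $x_C$ has $q_C$ particles, define the score
\begin{align}
\widetilde E(\Xi)&=\sum_{C\in\cC}\Bigl[1-\langle x_C,\widetilde\Gamma^{(q_C)}x_C\rangle+m^r\widetilde D_C(q_C)\Bigr],\label{eq:score}\\
\widetilde D_C(q)&=q^2+(1-2q)\sum_{i\in C}\widetilde\Gamma^{(1)}_{i,i}+2\sum_{I\subseteq C,\,|I|=2}\widetilde\Gamma^{(2)}_{I,I}.\nonumber
\end{align}
Here $\widetilde D_C(q)$ estimates $\ev{(N_C-q)^2}$, where $N_C=\sum_{i\in C}c_i^\dagger c_i$. Minimize the score over $\cF(V,\cC)$, one component at a time. For each $0\le q\le\min\{r,|C|\}$, the best $x_C$ is a top eigenvector of the principal submatrix of $\widetilde\Gamma^{(q)}$ indexed by the $q$-subsets of $C$. Keep the best $q$.

\begin{proposition}[Score]\label{prop:score}
Let $f(\Xi)=1-|\langle\Xi,\Psi\rangle|^2$ and $\Lambda=4m^{r+3}$. For every basis $V$, partition $\cC$, and $\Xi\in\cF(V,\cC)$,
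\begin{align}
f(\Xi)-\Lambda\nu\le\widetilde E(\Xi)\le\Lambda f(\Xi)+\Lambda\nu.
\end{align}
\end{proposition}

\noindent\textbf{Step 4: Repeat and select.}
Run Steps 1--3 a total of $\lceil\log_2(2/\delta)\rceil$ times, with the same RDM estimates and independent choices of $g$. Return the candidate $\widetilde\Psi$ with the smallest score.

\subsection{Success probability and fidelity}\label{sec:fidelity}

Assume $\eta\le1/3$. With probability at least $1-\delta/2$, the conclusion of Prop.~\ref{prop:basis} holds in some trial. For that trial, Prop.~\ref{prop:partition} gives a state $\Xi$ with $f(\Xi)\le\|\Xi-\Psi\|^2\lesssim_r\nu$. The output has score at most $\widetilde E(\Xi)$, so Prop.~\ref{prop:score} yields
\begin{align}
f(\widetilde\Psi)\le\widetilde E(\widetilde\Psi)+\Lambda\nu\le\widetilde E(\Xi)+\Lambda\nu\le\Lambda f(\Xi)+2\Lambda\nu\lesssim_r\nu.
\end{align}
Choose $\nu=\eps\,m^{-c'r}$ with a sufficiently large absolute constant $c'$. Then $\eta\le1/3$ and $f(\widetilde\Psi)\le\eps$. Including Step~0, the failure probability is at most $\delta$.

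\subsection{Classical post-processing time}

Each trial changes basis in, and diagonalizes, polynomially many matrices of dimension at most $m^r$. It also evaluates $m^{O(r)}$ cumulants, each a sum of at most $(2r)^{2r}$ terms. A trial thus costs $m^{O(r)}$ operations and no further copies. Adding Step~0 with the above value of $\nu$ gives $m^{O(r)}\eps^{-2}\log(m/\delta)$ copies and operations in total. This proves Thm.~\ref{thm:main}, and hence Thm.~\ref{thm:hso}.

\section{Discussion}

The proof uses two properties of the target: its blocks are independent, and each has a definite particle number. Independence makes $A$ block diagonal, and the definite particle numbers let each block of $A$ move separately. The bound $r$ plays no role in Step~1, which needs only the $1$- and $2$-RDMs and has a polynomial loss whatever the block sizes. Higher RDMs enter when the modes are grouped and the block states are fitted. They cannot be avoided there, since Ref.~\cite{hso} exhibits orthogonal disjoint-branch states whose RDMs agree at all orders below $r$.

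Our estimate belongs to the family~\eqref{eq:family}, and its blocks need not have disjoint branches. Problem~\ref{prob} and Thm.~\ref{thm:hso} do not ask for that form, although the post-processing of Ref.~\cite{hso} provides it.

We have not tried to optimize the exponents. It would be interesting to know whether arbitrary blocks can be learned with the copy bound reported for disjoint branches in Ref.~\cite{amidi}, and whether spectral averaging gives an equally short argument when the evolution does not conserve particle number.

\appendix

\section{Cumulant identities}\label{app:cumulants}

Let $\cC$ be a partition of the modes, with its classes in a fixed order. For a word $a$, let $a|_C$ be the subword of operators whose modes lie in $C$. Sorting by class gives $a=\pm\prod_Ca|_C$. Say that $\pi$ \emph{respects} $\cC$ if each $a_T$, $T\in\pi$, involves only one class. In any state of definite particle number,
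\begin{align}
\sum_{\pi\text{ respects }\cC}\sgn(\pi)\prod_{T\in\pi}\kappa(a_T)=\pm\prod_{C\in\cC}\ev{a|_C},
\label{eq:respect}
\end{align}
with the sorting sign on the right. Indeed, both sides vanish if some $a|_C$ is odd. Otherwise, apply Eq.~\eqref{eq:moment} to each factor on the right and multiply out.

\begin{lemma}[Mixed cumulants vanish]\label{lem:mixed}
For a state in $\cF(V,\cP)$, written in the basis $V$, we have $\kappa(a)=0$ whenever $a$ involves more than one class of $\cP$.
\end{lemma}

\begin{proof}
We have $\ev{\prod_Ca|_C}=\prod_C\ev{a|_C}$, with $C$ running over $\cP$. If some $a|_C$ is odd, it changes the particle number of its block, and both sides vanish. Otherwise, the subwords act on separate tensor factors. By Eq.~\eqref{eq:respect}, the terms of Eq.~\eqref{eq:moment} that do not respect $\cP$ therefore sum to zero. By induction on the length of $a$, all of these terms other than $\kappa(a)$ vanish. Hence $\kappa(a)=0$.
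\end{proof}

Call a matrix $X$ \emph{off-diagonal} if $P_bXP_b=0$ for every $b$.

\begin{lemma}[Properties of the contraction]\label{lem:L}
For the block product $\Psi$ and every Hermitian $g$:
\begin{enumerate}
\item[(a)] $\gamma$ and $L(g)$ commute with every $P_b$;
\item[(b)] $L(P_b)=-SP_b$;
\item[(c)] $\|L(g)u\|\le6m\|g\|\,\|S^{1/2}u\|$ for all $u\in\mathbb C^m$;
\item[(d)] $\|\hat X\Psi\|^2=\|S^{1/2}X\|_\HS^2+\frac12\|[X,\gamma]\|_\HS^2$ for every off-diagonal Hermitian $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:cumulant} gives $\kappa(c_j^\dagger c_k^\dagger c_lc_i)=\ev{c_j^\dagger c_k^\dagger c_lc_i}-\gamma_{ij}\gamma_{lk}+\gamma_{ik}\gamma_{lj}$. With $G=\hat g-\ev{\hat g}$, it follows that
\begin{align}
\langle v,L(g)u\rangle&=\ev{c^\dagger[u]\,G\,c[v]}+\langle v,\gamma g\gamma u\rangle\label{eq:particle}\\
&=-\ev{G\,c[v]\,c^\dagger[u]}-\langle v,\gamma g(1-\gamma)u\rangle.\label{eq:hole}
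\end{align}
For the second line, move $c^\dagger[u]$ to the right using $[G,c^\dagger[u]]=c^\dagger[gu]$, the anticommutation relations, and $\ev G=0$. These expressions do not refer to a basis, so we may use a basis in which each vector lies in one $B_b$.

(a) Since $\gamma_{ij}=\kappa(c_j^\dagger c_i)$, both claims follow from Lem.~\ref{lem:mixed}.

(b) For $g=P_b$, we have $G\Psi=0$ and hence $Gc[v]\Psi=-c[P_bv]\Psi$. Eq.~\eqref{eq:particle} gives $L(P_b)=-P_b\gamma+\gamma P_b\gamma=-SP_b$.

(c) For unit $v$, we have $\|c[v]\|=1$, and also $\|G\|\le2m\|g\|$. Cauchy--Schwarz in Eqs.~\eqref{eq:particle} and~\eqref{eq:hole} gives, respectively,
\begin{align*}
\|L(g)u\|\le3m\|g\|\,\|\gamma^{1/2}u\|,\qquad\|L(g)u\|\le3m\|g\|\,\|(1-\gamma)^{1/2}u\|.
\end{align*}
Apply the first bound to $(1-\gamma)u$ and the second to $\gamma u$. Each result is at most $3m\|g\|\,\|S^{1/2}u\|$, and the two vectors sum to $u$.

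(d) If $X_{ij}\ne0$, then modes $i$ and $j$ lie in different blocks. Eq.~\eqref{eq:moment} and Lem.~\ref{lem:mixed} then give $\ev{c_i^\dagger c_jc_k^\dagger c_l}=\ev{c_i^\dagger c_l}\ev{c_jc_k^\dagger}=\gamma_{li}(1-\gamma)_{jk}$. Therefore
\begin{align*}
\|\hat X\Psi\|^2=\Tr[X(1-\gamma)X\gamma]=\Tr[X^2S]+\bigl(\Tr[X^2\gamma^2]-\Tr[X\gamma X\gamma]\bigr),
\end{align*}
which is the stated identity.
\end{proof}

\section{Recovering a mode basis}\label{app:basis}

We use two standard facts about Hermitian matrices. Weyl's inequality says that the increasingly ordered eigenvalues of $Y$ and $Z$ differ by at most $\|Y-Z\|$~\cite{bhatia}. For smooth $F:\mathbb R\to\mathbb R$, we have $\frac{d}{d\xi}\Tr F(Y+\xi Z)=\Tr[ZF'(Y+\xi Z)]$~\cite{simon}.

By Lem.~\ref{lem:L}(a), $A$ has an orthonormal eigenbasis $u_1,\dots,u_m$ in which each vector lies in one block. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues, and write $i\not\sim j$ when $u_i$ and $u_j$ lie in different blocks. The quantity
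\begin{align}
R=\sum_{i\not\sim j}\langle u_i,Su_i\rangle\,\ell(\lambda_i-\lambda_j),\qquad\ell(t)=\frac1{1+t^2/\nu^2},
\end{align}
summed over ordered pairs, is a weighted count of near-coincidences between eigenvalues of different blocks.

\begin{lemma}[Spectral averaging]\label{lem:average}
The average over $g$ satisfies $\mathbb E R\le\pi m^{5/2}\nu$.
\end{lemma}

\begin{proof}
Fix $b$ and write $g=g'-\xi P_b$ with $\Tr(g'P_b)=0$. The variable $\xi$ is independent of $g'$ and Gaussian with variance $1/\dim B_b$, so its density is at most $\sqrt m$. Condition on $g'$. By Lem.~\ref{lem:L}(b), the restriction of $A$ to $B_b$ is $A_b(\xi)=A_b(0)+\xi S_b$, where $S_b=S|_{B_b}$, and the other blocks do not depend on $\xi$.

Let $\lambda$ be an eigenvalue of another block. The terms of $R$ that pair it with the vectors $u_i\in B_b$ sum to
\begin{align*}
\Tr\bigl[S_b\,\ell(A_b(\xi)-\lambda)\bigr]=\frac d{d\xi}\Tr\Bigl[\nu\arctan\frac{A_b(\xi)-\lambda}\nu\Bigr].
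\end{align*}
This function is nonnegative, and its integral over $\xi\in\mathbb R$ is at most $\pi\nu\dim B_b$. Its expectation is therefore at most $\pi\nu\sqrt m\dim B_b$. Sum over the at most $m$ eigenvalues $\lambda$, counted with multiplicity, and then over $b$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:basis}]
We have $\mathbb E\|g\|_\HS^2=m^2$. By Markov's inequality and Lem.~\ref{lem:average}, with probability at least $1/2$ both $\|g\|\le2m$ and $R\le4\pi m^{5/2}\nu$ hold. Fix such a $g$. The cumulants in Eq.~\eqref{eq:A} are estimated to within $O(\nu)$, so $\|\widetilde A-A\|\lesssim\nu$.

\emph{The change of basis almost commutes with $A$.}
Order $V$ by increasing eigenvalue, and let $W$ be the unitary with $Wv_i=u_i$. Weyl's inequality gives $\|W\widetilde AW^\dagger-A\|\le\|\widetilde A-A\|$. Hence $\|[W,A]\|\le2\|\widetilde A-A\|\lesssim\nu$.

Some open arc of the unit circle of length $2\pi/m$ contains no eigenvalue of $W$. Multiply $W$ by a phase so that this arc is centered at $-1$. Then $W=e^{\ii K}$ with $K$ Hermitian and $\|K\|\le\pi-\pi/m$. On $(0,\pi-\pi/m]$ we have $\sin t/t\ge\sin(\pi/m)/\pi\ge1/(2m)$, so any two eigenvalues of $K$ satisfy $|\theta-\theta'|\le2m|e^{\ii\theta}-e^{\ii\theta'}|$. Comparing matrix entries in an eigenbasis of $K$ gives
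\begin{align}
\|[K,A]\|_\HS\le2m\|[W,A]\|_\HS\lesssim\nu.
\label{eq:KA}
\end{align}

\emph{The comparison state.}
Let $K_0=\sum_bP_bKP_b$ and $\Phi=e^{-\ii\hat K}e^{\ii\hat K_0}\Psi$. Since $e^{\ii K_0}$ preserves each $B_b$, the state $\Phi$ is a block product over the spaces $W^\dagger B_b=\operatorname{span}\{v_i:u_i\in B_b\}$. Thus $\Phi\in\cF(V,\cP)$ for some partition $\cP$. Differentiating $e^{-\ii t\hat K}e^{\ii t\hat K_0}\Psi$ with respect to $t$ yields
\begin{align}
\|\Phi-\Psi\|\le\int_0^1\|\hat X_t\Psi\|\,dt,\qquad X_t=e^{-\ii tK_0}(K-K_0)e^{\ii tK_0}.
\label{eq:path}
\end{align}
Fix $t\in[0,1]$ and put $X=X_t$. This matrix is Hermitian and off-diagonal, and $\|X\|\le2\pi$. Since $[K_0,A]=\sum_bP_b[K,A]P_b$, we have $\|[e^{\pm\ii tK_0},A]\|\le\|[K_0,A]\|\le\|[K,A]\|$. The product rule for commutators and Eq.~\eqref{eq:KA} then give $\|[X,A]\|\le(2+4\pi)\|[K,A]\|\lesssim\nu$.

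\emph{The state moves little.}
The entries $X_{ij}=\langle u_i,Xu_j\rangle$ vanish unless $i\not\sim j$. They satisfy $|X_{ij}|\le2\pi$ and $|X_{ij}|\,|\lambda_i-\lambda_j|\le\|[X,A]\|\lesssim\nu$, so $|X_{ij}|^2\lesssim\ell(\lambda_i-\lambda_j)$. By Cauchy--Schwarz,
\begin{align*}
\|S^{1/2}X\|_\HS^2=\sum_j\Bigl\|\sum_iX_{ij}S^{1/2}u_i\Bigr\|^2\le m\sum_{i\not\sim j}|X_{ij}|^2\langle u_i,Su_i\rangle\lesssim R\lesssim\nu.
\end{align*}
Using $\gamma=A-L(g)$ and applying Lem.~\ref{lem:L}(c) to the columns of $X$, we also obtain
\begin{align*}
\|[X,\gamma]\|_\HS\le\|[X,A]\|_\HS+2\|L(g)X\|_\HS\lesssim\nu+\|S^{1/2}X\|_\HS\lesssim\sqrt\nu.
\end{align*}
Lem.~\ref{lem:L}(d) now gives $\|\hat X\Psi\|\lesssim\sqrt\nu$, uniformly in $t$. Eq.~\eqref{eq:path} completes the proof.
\end{proof}

\section{Recovering a partition}\label{app:partition}

\begin{proof}[Proof of Prop.~\ref{prop:partition}]
Work in the basis $V$. In this proof, $\ev\cdot$ and $\kappa$ refer to the state $\Phi\in\cF(V,\cP)$ of Prop.~\ref{prop:basis}.

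\emph{The components refine the blocks.}
Words have operator norm at most one. The estimated expectation of a normal word is therefore within $\nu+2\eta\le3\eta\le1$ of its expectation in $\Phi$. For a word of length $k\le2r$, the absolute values of the coefficients in Eq.~\eqref{eq:cumulant} sum to at most $k^kk!\le(2r)^{2k}$. Each product there has at most $r$ factors, so its error is at most $(1+3\eta)^r-1\le3\cdot2^r\eta\le(2r)^r\eta$. Hence every even normal word of length $k$ satisfies
\begin{align}
|\kappa(a)|\le(2r)^{2k},\qquad|\widetilde\kappa(a)-\kappa(a)|\le\tau.
\end{align}
By Lem.~\ref{lem:mixed}, no edge joins different classes of $\cP$, so $\cC$ refines $\cP$. By the definition of the edges, $|\kappa(a)|\le2\tau$ whenever $a$ involves more than one component.

\emph{The RDMs almost factor over the components.}
Apply Eq.~\eqref{eq:moment} to $c_J^\dagger c_I$ with $|I|=|J|\le r$. There are at most $(2r)^{2r}$ terms, and each term that does not respect $\cC$ has modulus at most $2\tau(2r)^{4r}$. Define the sign $\sigma_I$ by $c_I^\dagger=\sigma_I\prod_Cc_{I\cap C}^\dagger$. Eq.~\eqref{eq:respect} gives
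\begin{align}
\Bigl|\ev{c_J^\dagger c_I}-\sigma_I\sigma_J\prod_{C\in\cC}\ev{c_{J\cap C}^\dagger c_{I\cap C}}\Bigr|\lesssim_r\eta.
\label{eq:factor}
\end{align}
Here the sorting sign equals $\sigma_I\sigma_J$ if $|I\cap C|=|J\cap C|$ for all $C$, because even words on disjoint modes commute. In all other cases the product vanishes.

\emph{Each block almost factors.}
Let $\phi=\sum_I\phi_I\ket I$ be the $p$-particle block of $\Phi$ on a class $M\in\cP$. For $p$-subsets $I,J\subseteq M$, we have $\ev{c_J^\dagger c_I}=\overline{\phi_J}\phi_I$. Fix $J$ with $|\phi_J|\ge m^{-r/2}$, and set
\begin{align*}
y_C=\sum_{I\subseteq C,\ |I|=|J\cap C|}\ev{c_{J\cap C}^\dagger c_I}\,\ket I,\qquad y=\frac{\sigma_J}{\overline{\phi_J}}\bigwedge_{C\in\cC,\ C\subseteq M}y_C.
\end{align*}
Eq.~\eqref{eq:factor} bounds each of the at most $m^r$ coefficients of $\overline{\phi_J}(\phi-y)$. Thus $\|\phi-y\|\lesssim_r\eta$.

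Put $\phi'=y/\|y\|$, or $\phi'=\ket J$ if $y=0$. In either case $\|\phi-\phi'\|\le2\|\phi-y\|$, and $\phi'$ is a product of unit vectors with $|J\cap C|\le r$ particles on the components $C\subseteq M$. Replacing the at most $m$ blocks $\phi$ of $\Phi$ by the corresponding $\phi'$, one at a time, gives $\Xi\in\cF(V,\cC)$ with $\|\Xi-\Phi\|\lesssim_r\eta$. Since $\|\Phi-\Psi\|\le\eta$, the claim follows.
\end{proof}

\section{The score as a fidelity witness}\label{app:fit}

\begin{proof}[Proof of Prop.~\ref{prop:score}]
For $\Xi=\bigwedge_Cx_C$, define
\begin{align}
H=\sum_{C\in\cC}h_C,\qquad h_C=1-c^\dagger[x_C]\,c[x_C]+m^r(N_C-q_C)^2.
\end{align}
Let $\Pi_C$ project onto the states $x_C\wedge\chi$ in which $\chi$ has no particles in $C$. These projectors commute, and their product is $\ket\Xi\bra\Xi$.

The operator $h_C$ commutes with $N_C$. On the sector $N_C=q_C$, it equals $1-\Pi_C$. On every other sector it is at least $1$, because $\|c[x_C]\|\le\sum_I|(x_C)_I|\le m^{r/2}$. Hence $H\ge\sum_C(1-\Pi_C)\ge1-\ket\Xi\bra\Xi$. Moreover, $H\Xi=0$ and $H\le m(1+m^{r+2})\le\Lambda$, so $H\le\Lambda(1-\ket\Xi\bra\Xi)$. Taking expectations in $\Psi$ gives
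\begin{align*}
f(\Xi)\le\ev H\le\Lambda f(\Xi).
\end{align*}
Finally, $\ev H$ is given by Eq.~\eqref{eq:score} with the exact RDMs in place of their estimates. By Eq.~\eqref{eq:accuracy}, each of its at most $m$ summands changes by at most $(1+3m^{r+2})\nu$. Thus $|\widetilde E(\Xi)-\ev H|\le\Lambda\nu$.
\end{proof}

\section{RDM estimation and state-copy complexity}\label{app:estimation}

Fermionic classical shadows~\cite{zhao} could be used in Step~0, but direct measurement suffices. Write each $c_j$ and $c_j^\dagger$ in terms of the Majorana operators $c_j+c_j^\dagger$ and $\ii(c_j^\dagger-c_j)$. For $|I|=|J|\le r$, this expresses $c_J^\dagger c_I$ as a linear combination of $\pm1$-valued observables, with coefficients whose absolute values sum to at most one. Up to a phase, each observable is a product of an even number, at most $2r$, of distinct Majorana operators. There are at most $(2m+1)^{2r}$ such observables.

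Measure each observable on $s$ fresh copies. By Hoeffding's inequality~\cite{hoeffding}, its sample mean has error greater than $\alpha$ with probability at most $2e^{-s\alpha^2/2}$. Take $\alpha=\nu m^{-r}$. By a union bound, $s=O(rm^{2r}\nu^{-2}\log(m/\delta))$ makes all RDM entries accurate to within $\alpha$ with probability at least $1-\delta/2$. The matrices have dimension at most $m^r$, so their Hermitian parts satisfy Eq.~\eqref{eq:accuracy}. The measurements are nonadaptive and act on single copies, and the total number of copies and arithmetic operations is $m^{O(r)}\nu^{-2}\log(m/\delta)$.

\end{document}
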